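# The Client Complexity of Smooth Convex Federated Learning under Strong Growth of Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) methods usually hear from only a sample of their clients. Kim et al. (2024) analyze one such method, $\Delta$-SGD, under *strong growth of dissimilarity*: every client satisfies $\|\nabla f_i-\nabla f\|^2\le\rho\|\nabla f\|^2$. We ask how many distinct clients any method must contact under this assumption, when the losses are smooth and convex, $\rho\ge1$, and a contacted client may disclose its entire loss.

For a large population and a small target error $\varepsilon$, the answer in dimension $d$ is $\sqrt{\rho\min\{\rho,d\}}$, up to one factor of $\log(1/\varepsilon)$. In unrestricted dimension it is $\Theta(\rho\log(1/\varepsilon))$, but only $\Theta(\sqrt\rho\log(1/\varepsilon))$ for quadratic losses. The main lower bounds hide the minimizer among the vertices of a public polytope, using error-correcting codes and secret sharing. They hold for every step size rule, number of local steps, and client selection strategy. The upper bounds count clients only, not communication or computation.

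## 1 Introduction

In FL, a server trains one model on data held by $m$ clients. The problem is

$$\min_{x\in\mathbb R^d} f(x):=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

where $f_i$ is the loss of client $i$. When $m$ is large, most clients may never take part. Any guarantee then depends on how well the participants represent the others.

Kim et al. (2024) proposed $\Delta$-SGD, in which each round samples $pm$ clients that take $K$ local steps with self-tuned step sizes. To analyze client-dependent step sizes, they assume

$$\|\nabla f_i(x)-\nabla f(x)\|^2\le\rho\,\|\nabla f(x)\|^2\qquad\text{for every client } i\text{ and every }x.\tag{2}$$

Their nonconvex theorem takes $\rho=O(1)$, and their convex theorem takes full participation. Two questions remain: $i)$ how little participation (2) permits when $\rho$ is large, and $ii)$ whether imposing (2) on every client gives more than imposing it on average.

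**A first example as motivation.** Take $m=d\ge2$ and $x^\star\in\{\pm1\}^d/\sqrt d$, and give client $i$ the loss $(x_i-x_i^\star)^2$. Every client must be heard to find $x^\star$. However, the error $x-x^\star$ can be concentrated on one coordinate, so (2) needs $\rho\ge(d-1)^2$. This example only shows that about $\sqrt\rho$ clients are necessary.

Now require $x^\star$ to belong to a code of constant rate and constant relative distance. Add to every loss the squared distance to the convex hull of the code. This penalty does not reveal which codeword is correct, so a constant fraction of the clients must still be heard. Inside the convex hull, however, every error vector is spread over many coordinates. As a result, (2) holds with $\rho=O(d)$, and $\Omega(\rho)$ clients are necessary.

**Our question and contributions.** We determine the number of distinct clients needed for (1) when the losses are convex and $L$-smooth, (2) holds with $\rho\ge1$, and a minimizer has norm at most $D$. Write

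$$Q:=\sqrt{\rho\,\min\{\rho,d\}}.$$

The lower bounds below for $n$ contacted clients assume $m\ge64n$.

- **A transition at $Q$ clients.** The optimal error is $\Theta(LD^2/n)$ until $n$ reaches a constant multiple of $Q$. Beyond that point it falls at least exponentially in $n/Q$ (Theorems 1 and 2).
- **The exponential rate in high dimension.** If $d$ is large enough, the optimal error is $(LD^2/n)\,e^{-\Theta(n/\rho)}$, up to constant factors (Theorems 1 and 3).
- **Quadratics are easier.** For quadratic losses, error $O(LD^2)\,e^{-\Omega(n/\sqrt\rho)}$ is achievable in every dimension. In high dimension this exponent has the optimal order (Theorem 4). Quadratic instances therefore cannot prove our main lower bounds.

All proofs are in Appendix A.

## 2 Preliminaries and Related Work

**Background on strong growth.** Put $B:=1+\sqrt\rho$. Condition (2) gives $\|\nabla f_i\|\le B\|\nabla f\|$, the strong growth condition in the form used by Schmidt & Le Roux (2013).

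Let $X_i=\arg\min f_i$, $X^\star=\arg\min f$ and $f^\star=\min f$. For convex losses with $X^\star\ne\emptyset$, strong growth implies

$$X^\star=\bigcap_iX_i,\qquad f^\star=\frac1m\sum_i\min f_i .$$

If $\rho<1$, then also $\|\nabla f_i\|\ge(1-\sqrt\rho)\|\nabla f\|$. In that case $X_i=X^\star$ and a single client suffices, which is why we take $\rho\ge1$.

With a common minimizer, SGD reaches error $O(LD^2/n)$ from $n$ samples (Srebro et al., 2010). Under mean-square strong growth, acceleration gives $O(\rho^2LD^2/n^2)$ (Vaswani et al., 2019). Neither bound uses the fact that (2) holds for every client.

**Limitations of the usual hard instances.** A standard lower bound hides information at rarely sampled clients. See Chadha et al. (2022) for interpolation problems and Wang (2026) for FL.

Suppose that a fraction $\pi\le1/2$ of the clients hold $(x-x^\star)^2$ and the others hold zero. The mean-square version of (2) then holds with $\rho=1/\pi-1$, so it can require $\Omega(\rho)$ clients even for $d=1$. Condition (2) itself needs $\rho=(1/\pi-1)^2$, and the argument yields only $\Omega(\sqrt\rho)$. We are not aware of earlier work that closes this gap or identifies its dependence on $d$.

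**Related work on FL lower bounds.** Arjevani & Shamir (2015) and Woodworth et al. (2021) prove lower bounds for limited communication. Patel et al. (2024) show that a common minimizer alone leaves error $\Omega(LD^2/T^2)$ after $T$ rounds of a zero-respecting method. Novoselov et al. (2026) obtain minimax rates under interpolation with growth conditions on the stochastic oracle. These results concern specified oracle or communication models. Our lower bounds survive complete disclosure of the sampled losses.

**Related techniques.** Random projection methods converge linearly when the sets satisfy an error bound (Nedić, 2010; Necoara et al., 2019). We derive a first-moment error bound from (2) and combine it with the sampling argument of Clarkson (1995) and Calafiore & Campi (2005).

Feldman (2016) used codes in lower bounds for empirical risk minimization. Our high-dimensional instance uses the replicated secret sharing pattern of Ito et al. (1987).

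For quadratics, we start from the usual analysis of ridge regression (Hsu et al., 2014). Matrix Chernoff bounds (Tropp, 2012) would introduce a dependence on $d$. We instead prove a fixed-vector moment bound, in the spirit of noncommutative Khintchine and Rosenthal inequalities (Buchholz, 2001; Junge & Xu, 2008).

## 3 Cohort Projection: Learning from Few Clients

Our method repeatedly projects the current model onto the common minimizers of a growing cohort.

> **Algorithm 1: Cohort Projection**
>
> **Input:** integers $J,\ell\ge1$, and $x_0=0$.
>
> For $t=0,\dots,J-1$:
>
> 1. Draw clients $i_1,\dots,i_{2\ell}$ independently and uniformly from $[m]$.
> 2. Set $y_0=x_t$. For $k=1,\dots,2\ell$, let $y_k$ be the projection of $x_t$ onto $X_{i_1}\cap\dots\cap X_{i_k}$.
> 3. Set $x_{t+1}=\frac1\ell\sum_{k=\ell}^{2\ell-1}y_k$.
>
> **Return** $x_J$.

The method has no step size and uses neither $L$ nor $D$. Step 2 may require substantial communication within the cohort. When $d\ge\rho$, the same guarantee holds if $y_k$ is simply the projection of $y_{k-1}$ onto $X_{i_k}$. Each sampled client then receives and returns one vector.

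### 3.1 Convergence Analysis

**Technical challenges.** We assume no strong convexity, so any geometric decay must come from (2). Moreover, a mean-square argument gives a bound of order $\rho$, while counting violated constraints gives one of order $\sqrt\rho\,d$. To reach $\sqrt{\rho d}$ we combine the two. Few clients are violated at $y_k$, and (2) forces a rare violation to be large.

**Assumption 1.** *Each $f_i:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient. The function $f$ has a minimizer $x^\star$ with $\|x^\star\|\le D$. Condition (2) holds with $\rho\ge1$.*

An *$n$-client algorithm* knows $m,d,L,D,\rho$ and may be randomized. It chooses at most $n$ clients adaptively, receives their entire loss functions, and outputs any $\hat x\in\mathbb R^d$. Define

$$\mathcal E_d(n)=\inf_{n\text{-client algorithms}}\ \ \sup_{\text{instances satisfying Assumption 1}}\ \mathbb E f(\hat x)-f^\star .$$

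Define $\mathcal E_d^{\rm quad}(n)$ in the same way with all losses quadratic.

**Theorem 1.** *For all $m,d,n\ge1$ and $\rho\ge1$,*

$$\mathcal E_d(n)\le\frac{5LD^2}{n}\exp\Big(-\frac{n}{200\,Q}\Big).$$

*For $n\ge2$, Algorithm 1 attains this bound with $J=\max\{1,\lfloor n/(34Q)\rfloor\}$ and $\ell=\lfloor n/(2J)\rfloor$.*

Constants are not optimized, here or below.

## 4 Lower Bound Setup and Results

**Hard instances.** The main constructions have the form

$$f_i(x)=\frac L4\Big(\|P_i(x-x^\star)\|^2+\operatorname{dist}^2(x,\mathcal C)\Big).\tag{3}$$

Here $\mathcal C$ is a polytope known to the algorithm, $x^\star$ is an unknown vertex, and $P_i$ is a coordinate projection. Client $i$ reveals only $P_i$ and $P_ix^\star$. We choose $\mathcal C$ so that, at each of its points, no client sees too large a share of the error.

**Algorithms covered.** A method that samples $pm$ clients in each of $T$ rounds is a $pmT$-client algorithm. This holds for any local optimizer, server optimizer and number of local steps. Every lower bound on $n$ is therefore also a lower bound on $pmT$.

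### 4.1 Results

**Dependence on the dimension.** Until about $Q$ clients have been heard, (2) gives no improvement over the rate that follows from a common minimizer alone.

**Theorem 2.** *There are universal constants $c_0,c_1>0$ such that, if $\rho\ge1$, $m\ge64n$ and $1\le n\le c_0Q$, then*

$$\mathcal E_d(n)\ge c_1\frac{LD^2}{n}.$$

The instance uses at most $\min\{d,n\}$ coordinates. Dimension $O(\rho)$ is thus enough to force $\Omega(\rho)$ clients.

**Dependence on the accuracy.** A single code stops being hard once it can be decoded. The next construction leaves some uncertainty for every possible cohort of size $n$.

**Theorem 3.** *If $\rho\ge1$, $n\ge1$, $m\ge64n$ and $d\ge2^{m+\binom mn}$, then*

$$\mathcal E_d(n)\ge\frac{LD^2}{400\,n}\exp\Big(-\frac{900\,n}{\rho}\Big).$$

**Dependence on the loss class.** For quadratics, high dimension does not raise the cost from $\sqrt\rho$ to $\rho$.

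**Theorem 4.** *For all $m,d,n\ge1$ and $\rho\ge1$, ridge regression on uniformly sampled clients gives*

$$\mathcal E^{\rm quad}_d(n)\le8LD^2\exp\Big(-\frac{n}{300\sqrt\rho}\Big).$$

*If also $m\ge64n$ and $d\ge2^m$, then*

$$\mathcal E^{\rm quad}_d(n)\ge\frac{LD^2}{12\,n}\exp\Big(-\frac{3n}{\sqrt\rho}\Big).$$

**Corollary 5.** *Let $\rho\ge1$ and $N:=LD^2/\varepsilon\ge C_0\rho^2$, where $C_0$ is a sufficiently large universal constant. Up to universal constant factors, the least $n\ge1$ with minimax error at most $\varepsilon$ obeys the following bounds.*

| Losses satisfying Assumption 1 | Lower bound | Upper bound |
|---|---|---|
| Convex, dimension $d$ | $\min\{m,Q\}$ | $\min\{m,Q\log N\}$ |
| Convex, unrestricted dimension | $\min\{m,\rho\log N\}$ | $\min\{m,\rho\log N\}$ |
| Quadratic, unrestricted dimension | $\min\{m,\sqrt\rho\log N\}$ | $\min\{m,\sqrt\rho\log N\}$ |

**Other findings.** Kim et al. (2024) also assume bounded variance and bounded gradients. Our instances are noiseless. Appendix A.6 modifies (3) to have gradients bounded by $8LD$. Theorem 2, and Theorem 3 for $\rho\ge1200$, therefore hold under all three of their conditions.

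Finally, $\Delta$-SGD does not obtain the savings that low dimension or quadratic losses permit. Its first local step size is $\eta_0$. Each later one is at most

$$\frac{\gamma\|x-x'\|}{2\|\nabla f_i(x)-\nabla f_i(x')\|},$$

where $x,x'$ are the last two local iterates. The default is $\gamma=2$, and the server averages the returned models.

**Proposition 6.** *Let $\rho\ge1$ and let $m$ be even. There is a quadratic instance in $\mathbb R^2$ satisfying Assumption 1 on which $\Delta$-SGD, with exact gradients, $x_0=0$, $\gamma\le2$ and $\eta_0\le1/L$, has*

$$f(x_T)-f^\star\ge\frac{LD^2}{2(1+\rho)}\Big(\frac{\rho-1}{\rho+1}\Big)^{2T}$$

*for all $T,K\ge1$ and every choice of participants.*

## 5 Conclusion

For smooth convex losses and a large population, strong growth of dissimilarity begins to improve the minimax error after about $\sqrt{\rho\min\{\rho,d\}}$ clients. Its per-client form gives a large saving for quadratics and in low dimension. In unrestricted dimension, $\Theta(\rho\log(1/\varepsilon))$ clients are needed for small $\varepsilon$, however the local optimizers are tuned.

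Three questions remain open. The first is the logarithmic gap in the first row of Corollary 5. The second is whether Theorem 3 holds in polynomial dimension. The third is whether the $\sqrt{\rho d}$ bound can be reached with little communication per client.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Mathematische Annalen*, 2001.
- G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 2005.
- K. Chadha, G. Cheng, and J. Duchi. Accelerated, optimal and parallel: some results on model-based stochastic optimization. *ICML*, 2022.
- K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.
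- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 2014.
- M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.
- M. Junge and Q. Xu. Noncommutative Burkholder/Rosenthal inequalities II: applications. *Israel Journal of Mathematics*, 2008.
- J. L. Kim, M. T. Toghani, C. A. Uribe, and A. Kyrillidis. Adaptive federated learning with auto-tuned clients. *ICLR*, 2024. arXiv:2306.11201.
- I. Necoara, P. Richtárik, and A. Patrascu. Randomized projection methods for convex feasibility: conditioning and convergence rates. *SIAM Journal on Optimization*, 2019.
- A. Nedić. Random projection algorithms for convex set intersection problems. *IEEE CDC*, 2010.
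- K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354, 2026.
- K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. U. Stich, Z. Cheng, N. Joshi, and N. Srebro. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.
- M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.
- N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.
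- R. Wang. Hessian-similar optimization with capped participation: lower bounds and virtual masters. arXiv:2610.33835, 2026.
- B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

---

# Supplementary Materials

Section A.1 proves the general upper bound. Sections A.2 and A.3 give the two polytope constructions, and Section A.4 treats quadratics. Sections A.5–A.7 prove the remaining statements.

## A Missing Proofs

In the lower bounds, we may assume that the algorithm contacts exactly $n$ distinct clients, since it can ignore extra ones. We bound its average error over a finite family of instances.

We begin with two lemmas. The first turns (2) into an error bound, and the second verifies (2) for the instances (3).

**Lemma 7.** *Under Assumption 1, for every $x$,*

$$\operatorname{dist}(x,X^\star)\le\frac Bm\sum_{i=1}^m\operatorname{dist}(x,X_i).$$

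*Proof.* For $s>0$, let $z_s$ minimize $f(z)+\|z-x\|^2/(2s)$, so that $x-z_s=s\nabla f(z_s)$. Let $y_i$ be the projection of $x$ onto $X_i$. By convexity,

$$\langle\nabla f_i(z_s),y_i-z_s\rangle\le f_i(y_i)-f_i(z_s)\le0.$$

Using $s\|\nabla f_i(z_s)\|\le B\|x-z_s\|$, we obtain

$$\begin{aligned}
\|x-z_s\|^2&=\frac sm\sum_i\langle\nabla f_i(z_s),x-z_s\rangle\\
&\le\frac sm\sum_i\langle\nabla f_i(z_s),x-y_i\rangle
\le\|x-z_s\|\cdot\frac Bm\sum_i\|x-y_i\|.
\end{aligned}$$

Thus every $z_s$ lies within the claimed distance of $x$. Also $f(z_s)\le f^\star+\|x-x^\star\|^2/(2s)$. As $s\to\infty$, the bounded family $z_s$ therefore has a limit point in $X^\star$. ∎

**Lemma 8.** *Let $\mathcal C$ be closed and convex, let $x^\star\in\mathcal C$, and let $P_1,\dots,P_m$ be orthogonal projections. Suppose $0<\beta\le\min\{\alpha,1\}$ and, for every $v\in\mathcal C-x^\star$,*

$$\max_i\|P_iv\|^2\le\alpha\|v\|^2,\qquad\frac1m\sum_i\|P_iv\|^2\ge\beta\|v\|^2.\tag{4}$$

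*Then the losses (3) are convex and $L$-smooth, and they satisfy (2) for every $\rho\ge65\alpha/\beta^2$. Moreover, $f(x^\star)=0$ and*

$$f(x)\ge\frac{L\beta}{20}\|x-x^\star\|^2\qquad\text{for all }x.\tag{5}$$

*Proof.* Both terms inside the parentheses in (3) are convex with $2$-Lipschitz gradients. This gives convexity and smoothness.

Fix $x\ne x^\star$ and let $y$ be its projection onto $\mathcal C$. Put

$$t=\|x-y\|,\qquad s=\|y-x^\star\|,\qquad u^2=\frac1m\sum_i\|P_i(x-x^\star)\|^2,\qquad w^2=u^2+t^2 .$$

Then $f(x)=Lw^2/4$. By (4) and the triangle inequality, $\sqrt\beta\,s\le u+t$. Hence

$$\|x-x^\star\|\le s+t\le\frac{u+2t}{\sqrt\beta}\le\sqrt{5/\beta}\;w,$$

which proves (5).

Next, $\nabla f_i(x)=\frac L2\big(P_i(x-x^\star)+x-y\big)$. The projection inequality gives $\langle x-y,x-x^\star\rangle\ge t^2$. Therefore $\langle\nabla f(x),x-x^\star\rangle\ge Lw^2/2$, and

$$\|\nabla f(x)\|\ge\frac L2\sqrt{\beta/5}\;w.$$

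Let $\bar P=\frac1m\sum_iP_i$, so that $\|P_i-\bar P\|\le1$. Splitting $x-x^\star=(y-x^\star)+(x-y)$ gives

$$\begin{aligned}
\|\nabla f_i(x)-\nabla f(x)\|&=\frac L2\|(P_i-\bar P)(x-x^\star)\|\le\frac L2\big(2\sqrt\alpha\,s+t\big)\\
&\le\frac L2\sqrt{\alpha/\beta}\,(2u+3t)\le\frac L2\sqrt{13\alpha/\beta}\;w.
\end{aligned}$$

Comparing the last two displays proves (2). At $x^\star$ all gradients vanish. ∎

### A.1 Proof of Theorem 1

Consider one epoch, conditionally on $x_t$. Put

$$r=\operatorname{dist}(x_t,X^\star),\qquad\delta_k=\operatorname{dist}(y_k,X_{i_{k+1}}).$$

**The violations have bounded total size.** The point $y_{k+1}$ belongs to the set onto which $y_k$ is the projection. Consequently,

$$\|y_{k+1}-x_t\|^2\ge\|y_k-x_t\|^2+\|y_{k+1}-y_k\|^2\ge\|y_k-x_t\|^2+\delta_k^2 .$$

All these sets contain $X^\star$, so $\|y_k-x_t\|\le r$. Telescoping, and using that projections are nonexpansive, gives

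$$\sum_{k=0}^{2\ell-1}\delta_k^2\le r^2,\qquad\operatorname{dist}(y_k,X^\star)\le r.\tag{6}$$

**Violations are rare.** We claim that

$$\Pr(\delta_k>0)\le\frac d{k+1}.\tag{7}$$

For $j\le k+1$, let $y^{(j)}$ be the projection of $x_t$ onto the intersection of the first $k+1$ sampled sets with the $j$-th omitted. By exchangeability, it suffices to show that $y^{(j)}\notin X_{i_j}$ for at most $d$ indices $j$. This is clear if $y_{k+1}=x_t$.

Otherwise, let $O$ be the open ball around $x_t$ of radius $\|y_{k+1}-x_t\|$. The convex sets $O,X_{i_1},\dots,X_{i_{k+1}}$ have empty intersection. By Helly's theorem, so does some subfamily with at most $d+1$ members. That subfamily includes $O$, because the other sets all contain $X^\star$.

Now let $j$ be any index other than the at most $d$ used in this subfamily. The intersection omitting $j$ still misses $O$ and contains $y_{k+1}$. Hence $y^{(j)}=y_{k+1}\in X_{i_j}$, which proves (7).

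**Progress in one epoch.** The index $i_{k+1}$ is independent of $y_k$. Lemma 7 and Cauchy–Schwarz give

$$\mathbb E\operatorname{dist}(y_k,X^\star)\le B\,\mathbb E\delta_k\le B\sqrt{\Pr(\delta_k>0)\,\mathbb E\delta_k^2}.$$

Smoothness gives $f_i(y)-\min f_i\le\frac L2\operatorname{dist}^2(y,X_i)$, so $\mathbb Ef(y_k)-f^\star\le\frac L2\mathbb E\delta_k^2$. Average over $k=\ell,\dots,2\ell-1$. By convexity, (6) and (7),

$$\mathbb E\operatorname{dist}(x_{t+1},X^\star)\le B\sqrt{\frac{\min\{1,d/\ell\}}{\ell}}\;r,\qquad\mathbb Ef(x_{t+1})-f^\star\le\frac{Lr^2}{2\ell}.\tag{8}$$

Since $B^2\le4\rho$, the first bound is at most $r/2$ whenever $\ell\ge16Q$.

**Combining the epochs.** If $J\ge2$, then $\ell\ge17Q-1\ge16Q$. For every $J\ge1$, therefore, $\operatorname{dist}(x_{J-1},X^\star)$ has mean at most $2^{1-J}D$. By (6) it never exceeds $D$, so its second moment is at most $2^{1-J}D^2$.

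Apply the second bound in (8) to the last epoch. Using $\ell\ge n/(4J)$ and $J\ge n/(68Q)$,

$$\mathbb Ef(x_J)-f^\star\le\frac{4LD^2}{n}J2^{-J}\le\frac{5LD^2}{n}2^{-J/2}\le\frac{5LD^2}{n}e^{-n/(200Q)}.$$

For $n=1$, output $0$, whose error is at most $LD^2/2$. ∎

The variant with successive projections satisfies $\|y_{k+1}-z\|^2\le\|y_k-z\|^2-\delta_k^2$ for every $z\in X^\star$. This again gives (6), and (7) is not needed when $d\ge\rho$.

### A.2 Proof of Theorem 2

**The instance.** Let $k=\min\{d,n\}$. Choose $\Theta\subset\{\pm1\}^k$ with pairwise Hamming distances at least $k/4$ and $|\Theta|\ge e^{k/8}$. Such a code exists by greedy selection: by Hoeffding's inequality, each chosen word excludes at most a fraction $e^{-k/8}$ of the cube. In particular, $|\Theta|\ge2$.

Put $\Phi(\theta)=D\theta/\sqrt k$, padded with zeros to lie in $\mathbb R^d$, and let $\mathcal C=\operatorname{conv}\Phi(\Theta)$. Distinct vertices are at distance at least $D$. Draw $\theta$ uniformly from $\Theta$ and set $x^\star=\Phi(\theta)$.

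Let $g=\lfloor m/(64n)\rfloor\ge m/(128n)$. Independently of $\theta$, assign to the $k$ coordinates uniformly random disjoint groups of $g$ clients each. Call these clients *informative*, and let $P_i$ project onto the assigned coordinate. For all other clients, $P_i=0$. Use the losses (3).

**Verifying the assumption.** Write a point of $\mathcal C$ as $\mathbb E\Phi(\theta')$ for a random codeword $\theta'$, and let $v=\mathbb E\Phi(\theta')-x^\star$. Put $q=\Pr(\theta'\ne\theta)$ and $q_j=\Pr(\theta'_j\ne\theta_j)$. Then

$$|v_j|=\frac{2Dq_j}{\sqrt k},\qquad q_j\le q,\qquad\frac1k\sum_jq_j\ge\frac q4 .$$

Hence $\|v\|^2\ge D^2q^2/4$ and $v_j^2\le(16/k)\|v\|^2$. Also $\frac1m\sum_i\|P_iv\|^2=(g/m)\|v\|^2$. So (4) holds with

$$\alpha=\frac{16}k,\qquad\beta=\frac1{128n},\qquad\text{and}\qquad\frac{65\alpha}{\beta^2}\le2\cdot10^7\,\frac{n^2}{k}.$$

Take $c_0=1/(2\cdot10^7)$. The hypothesis $n\le c_0Q$ implies $n\le c_0\rho$ and $n^2\le c_0\rho d$. Thus $n^2/k\le c_0\rho$, and Lemma 8 verifies Assumption 1.

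**The algorithm cannot decode.** Let $H$ be the number of informative clients contacted. Given any history, the roles of the uncontacted clients are exchangeable. The contacted roles therefore form a uniform sample without replacement, and $\mathbb EH=nkg/m\le k/64$. With $h=\lfloor k/16\rfloor$, Markov's inequality gives $\Pr(H>h)\le1/4$.

Fix the assignment and the algorithm's random seed. An informative client reveals one bit of $\theta$, and the other clients reveal nothing. So there are at most $2^h$ different runs with $H\le h$. The output of each run is at distance less than $D/2$ from at most one vertex. It follows that

$$\Pr\big(H\le h,\ \|\hat x-x^\star\|<D/2\big)\le\frac{2^h}{|\Theta|}\le\frac12 .$$

For the last inequality, use $|\Theta|\ge2$ if $k<16$, and $2^{k/16}e^{-k/8}\le1/2$ otherwise.

Thus $\|\hat x-x^\star\|\ge D/2$ with probability at least $1/4$. By (5),

$$\mathbb Ef(\hat x)\ge\frac14\cdot\frac{L\beta}{20}\cdot\frac{D^2}4=\frac{LD^2}{40960\,n}.\qquad∎$$

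### A.3 Proof of Theorem 3

For $\rho<1200$, we have $3/\sqrt\rho\le900/\rho$. The claim then follows from the lower bound of Theorem 4, which is proved independently in Section A.4. Assume now that $\rho\ge1200$, and put

$$\pi=\max\Big\{\frac{600}\rho,\frac1{2n}\Big\}\le\frac12 .$$

**The instance.** The secret $\theta$ has one bit $\theta_S$ for each $n$-element set $S\subset[m]$. For $U\subset[m]$, let

$$\theta^U=(\theta_S:\ S\cap U=\emptyset).$$

Let $\mu$ be the law of a random set $U$ that contains each client independently with probability $\pi$.

The space has one block for each $U\subset[m]$. Block $U$ has one basis vector $e_{U,a}$ for each possible value $a$ of $\theta^U$. This uses at most $2^{m+\binom mn}$ coordinates. Define

$$\Phi(\theta)=D\sum_U\sqrt{\mu(U)}\;e_{U,\theta^U},$$

so that $\|\Phi(\theta)\|=D$. Let $\mathcal C$ be the convex hull of all the points $\Phi(\theta)$, and let $P_i$ project onto the blocks with $i\in U$. Use the losses (3) with $x^\star=\Phi(\theta)$.

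**Verifying the assumption.** Fix $\theta$ and write a point of $\mathcal C$ as $\mathbb E\Phi(\theta')$ for a random secret $\theta'$. Let $v=\mathbb E\Phi(\theta')-\Phi(\theta)$ and

$$q_U=\Pr\big((\theta')^U\ne\theta^U\big).$$

Block $U$ of $v$ equals $D\sqrt{\mu(U)}\,b_U$, where $b_U$ has one entry equal to $-q_U$ and its other entries are nonnegative with sum $q_U$. Hence

$$q_U^2\le\|b_U\|^2\le2q_U^2.\tag{9}$$

Adding a client to $U$ can only decrease $q_U$, but on average it decreases it very little:

$$q_{U\cup\{i\}}\le q_U,\qquad\frac1m\sum_iq_{U\cup\{i\}}\ge\Big(1-\frac nm\Big)q_U.\tag{10}$$

The first inequality holds because $\theta^{U\cup\{i\}}$ is part of $\theta^U$. For the second, suppose $\theta'$ and $\theta$ differ at some $S$ disjoint from $U$. That set is also disjoint from $U\cup\{i\}$ for each of the $m-n$ clients $i\notin S$. Averaging over $\theta'$ proves the claim.

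Under $\mu$, the law of $U$ conditioned on $i\in U$ equals the law of $U\cup\{i\}$. Therefore

$$\|v\|^2=D^2\,\mathbb E_\mu\|b_U\|^2,\qquad\|P_iv\|^2=\pi D^2\,\mathbb E_\mu\|b_{U\cup\{i\}}\|^2 .$$

By (9), (10) and Jensen's inequality,

$$\|P_iv\|^2\le2\pi D^2\,\mathbb E_\mu q_U^2\le2\pi\|v\|^2,$$

$$\frac1m\sum_i\|P_iv\|^2\ge\pi D^2\Big(\frac{63}{64}\Big)^2\mathbb E_\mu q_U^2\ge0.48\,\pi\|v\|^2 .$$

So (4) holds with $\alpha=2\pi$ and $\beta=0.48\pi$. Since $65\alpha/\beta^2\le600/\pi\le\rho$, Lemma 8 verifies Assumption 1.

**Every cohort misses a bit.** Fix the algorithm's random seed. Let $S$ be the set of clients it contacts when the secret is $\theta$. Let $\tilde\theta$ be $\theta$ with the bit $\theta_S$ flipped.

If $i\in S$, then every $U$ containing $i$ meets $S$. Hence $P_i\Phi(\tilde\theta)=P_i\Phi(\theta)$, and client $i$ has the same loss under both secrets. By induction over the contacts, the two runs contact the same clients and return the same $\hat x$. In particular, $\theta\mapsto\tilde\theta$ is an involution without fixed points, so it divides the secrets into pairs.

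The two minimizers in a pair differ exactly in the blocks disjoint from $S$. Thus

$$\|\Phi(\theta)-\Phi(\tilde\theta)\|^2=2D^2(1-\pi)^n .$$

The average squared distance from $\hat x$ to these two points is at least $D^2(1-\pi)^n/2$. Now average (5) over a uniform secret and over the seed. Using $1-\pi\ge4^{-\pi}$ and $1/2\le\pi n\le1/2+600n/\rho$,

$$\mathbb Ef(\hat x)\ge0.012\,LD^2\pi(1-\pi)^n\ge\frac{0.003\,LD^2}{n}\,4^{-600n/\rho}\ge\frac{LD^2}{400\,n}e^{-900n/\rho}.\qquad∎$$

### A.4 Proof of Theorem 4

**Lemma 9.** *Let $Y_1,\dots,Y_n$ be i.i.d. symmetric matrices taking finitely many values, with $0\preceq Y_j\preceq BI$ and $\mathbb EY_j=I$. Let $Y=\frac1n\sum_jY_j$. For every fixed vector $v$ and integer $r\ge1$,*

$$\mathbb E\|(Y-I)^rv\|^2\le\Big(2\sqrt{\frac{rB}n}+\frac{rB}n\Big)^{2r}\|v\|^2 .$$

*Proof.* Work in the Hilbert space of vector-valued functions of $(Y_1,\dots,Y_n)$, with inner product $\mathbb E\langle F,G\rangle$. Let $E_j$ average over $Y_j$, and put $\Gamma_j=I-E_j$. These are commuting orthogonal projections.

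Let $\mathcal H_k$ be the span of the functions that depend on at most $k$ of the variables. Consider the orthogonal Hoeffding decomposition

$$F=\sum_{V\subset[n]}\Big(\prod_{j\in V}\Gamma_j\prod_{j\notin V}E_j\Big)F.$$

For $F\in\mathcal H_k$, only terms with $|V|\le k$ occur. Hence $\sum_j\|\Gamma_jF\|^2\le k\|F\|^2$.

Let $Z_j$ be multiplication by $(Y_j-I)/n$, and put $Z=\sum_jZ_j$. Then $Z$ maps $\mathcal H_k$ into $\mathcal H_{k+1}$. Since $\mathbb E(Y_j-I)^2\preceq BI$, we have

$$E_jZ_jE_j=0,\qquad\|Z_j\|\le\frac Bn,\qquad\|Z_jE_jF\|^2\le\frac B{n^2}\|F\|^2 .$$

For $F,G\in\mathcal H_r$, Cauchy–Schwarz now gives

$$\begin{aligned}
\langle G,ZF\rangle&=\sum_j\Big(\langle\Gamma_jG,Z_jE_jF\rangle+\langle Z_jE_jG,\Gamma_jF\rangle+\langle\Gamma_jG,Z_j\Gamma_jF\rangle\Big)\\
&\le\Big(2\sqrt{\frac{rB}n}+\frac{rB}n\Big)\|F\|\,\|G\|.
\end{aligned}$$

For $F\in\mathcal H_{r-1}$, taking $G=ZF$ bounds $\|ZF\|$ by the same factor times $\|F\|$. Apply this $r$ times, starting from the constant function $v$. ∎

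**Upper bound.** Since $x^\star$ minimizes every loss, we can write

$$f_i(x)=\min f_i+\tfrac12(x-x^\star)^\top A_i(x-x^\star),\qquad A=\frac1m\sum_iA_i .$$

Condition (2) gives $A_i^2\preceq B^2A^2$. The matrix square root is operator monotone, so $A_i\preceq BA$.

Put $r=\lfloor n/(100B)\rfloor$ and $\lambda=2^{-r}L$. Draw $i_1,\dots,i_n$ independently and uniformly, and output

$$\hat x=\arg\min_x\ \frac1n\sum_jf_{i_j}(x)+\frac\lambda2\|x\|^2 .$$

Let $W=(A+\lambda I)^{-1/2}$, $Y_j=W(A_{i_j}+\lambda I)W$, and $v=Wx^\star$. These matrices satisfy the hypotheses of Lemma 9. In addition, $Y\succeq(1+2^r)^{-1}I$ and $\|v\|^2\le D^2/\lambda$.

The optimality condition for $\hat x$ gives $W^{-1}(\hat x-x^\star)=-\lambda Y^{-1}v$. Consequently,

$$f(\hat x)-f^\star\le\frac{\lambda^2}2\|Y^{-1}v\|^2 .$$

Every scalar $y\ge(1+2^r)^{-1}$ satisfies

$$y^{-2}\le4+4\cdot16^r(y-1)^{2r},$$

as one sees by treating $y\ge1/2$ and $y<1/2$ separately. Because $rB/n\le1/100$, Lemma 9 gives $\mathbb E\|(Y-I)^rv\|^2\le16^{-r}\|v\|^2$, which also holds trivially for $r=0$.

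The spectral theorem now yields $\mathbb E\|Y^{-1}v\|^2\le8\|v\|^2$. Since $B\le2\sqrt\rho$,

$$\mathbb Ef(\hat x)-f^\star\le4\lambda D^2\le8LD^2\,2^{-n/(100B)}\le8LD^2e^{-n/(300\sqrt\rho)} .$$

**Lower bound.** Let $\pi=\max\{1/B,1/(2n)\}\le1/2$ and $k=\lceil\pi m\rceil$. Use one coordinate for each $k$-element set $U\subset[m]$, and let the losses ignore all other coordinates. Give $x^\star$ independent uniform entries $\pm D\binom mk^{-1/2}$ on the used coordinates. Set

$$f_i(x)=\frac L2\sum_{U\ni i}(x_U-x_U^\star)^2,\qquad\text{so that}\qquad f(x)=\frac{Lk}{2m}\sum_U(x_U-x_U^\star)^2 .$$

Each coordinate of $\nabla f_i-\nabla f$ is the corresponding coordinate of $\nabla f$ multiplied by $m/k-1$ or by $-1$. Both factors have absolute value at most $\sqrt\rho$, so (2) holds.

For $0\le j<n$ we have $k/(m-j)\le\frac{64}{63}(\pi+1/m)<2/3$. Also $1-u\ge e^{-2u}$ on $[0,2/3]$. The fraction of sets $U$ disjoint from the contacted cohort is therefore

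$$\prod_{j=0}^{n-1}\Big(1-\frac k{m-j}\Big)\ge\exp\Big(-\frac{128}{63}\Big(\frac n{\sqrt\rho}+\frac12+\frac1{64}\Big)\Big)\ge\frac13e^{-3n/\sqrt\rho}.$$

Given the algorithm's observations, the signs of these coordinates remain uniform. Thus $\mathbb E\sum_U(\hat x_U-x_U^\star)^2\ge\frac13D^2e^{-3n/\sqrt\rho}$. The claim follows from $k/m\ge1/(2n)$. ∎

### A.5 Proof of Corollary 5

The upper bounds follow from Theorems 1 and 4, together with the fact that contacting all $m$ clients gives zero error.

For the lower bounds, let $M$ be $Q$, $\rho\log N$ or $\sqrt\rho\log N$, according to the row. Set $n=\lfloor c_0\min\{m,M\}\rfloor$, with $c_0$ from Section A.2. There is nothing to prove if $n=0$.

Otherwise the corresponding theorem applies, and any exponential factor in it is at least $N^{-1/4}$. Since $n\le\rho\log N\le4\rho N^{1/4}$, the error is at least

$$\frac{LD^2N^{-1/4}}{40960\,n}\ge\varepsilon\cdot\frac{\sqrt N}{163840\,\rho}.$$

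This exceeds $\varepsilon$ when $C_0$ is large enough. Minimax error is nonincreasing in $n$, so more than $n$ clients are necessary. ∎

### A.6 Bounded gradients

In Sections A.2 and A.3, $\mathcal C$ lies in the ball of radius $D$. Write $t=\operatorname{dist}(x,\mathcal C)$ and $w_i=(\|P_i(x-x^\star)\|^2+t^2)^{1/2}$. Replace (3) by $f_i=\frac L4\psi(w_i)$, where

$$\psi(w)=\begin{cases}w^2,&w\le10D,\\ 20Dw-100D^2,&w>10D.\end{cases}$$

The new loss is convex, because $w_i$ is convex and $\psi$ is convex and nondecreasing. It is also a differentiable concave function of the old loss, with slope in $[0,1]$. It therefore inherits the quadratic upper bound and is $L$-smooth. It reveals no additional information.

Put $\omega_i=\min\{w_i,10D\}$. The gradient formula in the proof of Lemma 8 gives

$$\|\nabla f_i(x)\|\le\frac L{\sqrt2}\,\omega_i\le8LD,\qquad\langle\nabla f_i(x),x-x^\star\rangle\ge\frac L2\,\omega_iw_i .$$

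If $t\le6D$, then $w_i\le10D$ for every $i$, so values and gradients are unchanged.

If $t>6D$, then $\|x-x^\star\|\le4t/3$ and $t\le w_i\le5t/3$. It follows that $\|\nabla f(x)\|\ge\frac{3L}8\min_j\omega_j$ and $\omega_i\le\frac53\min_j\omega_j$. Hence $\|\nabla f_i(x)\|\le3.2\|\nabla f(x)\|$, and (2) holds there with constant $18\le65\alpha/\beta^2$.

Finally, an output with $t>6D$ has error at least $9LD^2$ under every secret. Both lower bound arguments are therefore preserved. ∎

### A.7 Proof of Proposition 6

Let $x^\star=(-D,0)$, $z=x-x^\star$ and $u_\pm=(1,\pm\sqrt\rho)/\sqrt{1+\rho}$. Give half of the clients each of the losses $\frac L2\langle u_\pm,z\rangle^2$. Then

$$\nabla f=\frac{L\,(z_1,\rho z_2)}{1+\rho},\qquad\nabla f_i-\nabla f=\pm\frac{L\sqrt\rho\,(z_2,z_1)}{1+\rho},$$

so (2) holds for $\rho\ge1$.

A client whose gradient is zero does not move. Otherwise it moves along $u_\pm$, where its curvature is exactly $L$, so all its step sizes are at most $1/L$. Its local iterates stay on the segment from $z$ to $z'=z-\langle u_\pm,z\rangle u_\pm$.

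Consider the convex wedge $\mathcal W=\{z:\sqrt\rho\,|z_2|\le z_1\}$, which contains the initial point $(D,0)$. For $z\in\mathcal W$,

$$z_1'=z_1-\frac{z_1\pm\sqrt\rho\,z_2}{1+\rho}\ge\frac{\rho-1}{\rho+1}\,z_1\ge0 .$$

Since $\langle u_\pm,z'\rangle=0$, the point $z'$ also lies in $\mathcal W$. Every average of the returned models therefore stays in $\mathcal W$ and retains at least a fraction $(\rho-1)/(\rho+1)$ of the first coordinate. The claim follows by induction, using $f(x)-f^\star\ge Lz_1^2/(2(1+\rho))$. ∎
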